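# Sharp thresholds for ε-fractional core stability in anonymous Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of $n$ agents is ε-fractional core-stable if a random coalition blocks it with probability below ε. For uniform and λ-bounded distributions, Fioravanti, Flammini, Kodric and Varricchio obtained such partitions in anonymous Hedonic Games with $\varepsilon=2^{-\Omega(n^{1/3})}$, and with $\varepsilon=O(2^{-n/4})$ for single-peaked preferences. Their impossibility results for these distributions stop at order $2^{-n}$. We determine how far both guarantees can be improved. For every fixed λ, the worst-case threshold for anonymous games is

$$(1+o(1))\,\frac{\lambda\, e^{-3/4}}{\sqrt{\pi n}}\;2^{-\left(\frac{9n}{2\ln 2}\right)^{1/3}} .$$

In particular, the cube root cannot be improved. Requiring individual rationality multiplies this threshold by $e^{3/8}+o(1)$. For single-peaked anonymous games, the threshold is $(3/4)^{3n/4+O(\sqrt n)}$, with or without individual rationality. Given the valuations, and the axis in the single-peaked case, deterministic polynomial-time algorithms attain all these bounds.

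## 1 Introduction

In a Hedonic Game (HG), agents are divided into coalitions, and each agent cares only about the coalition she belongs to. The game is *anonymous* if she cares only about its size [4, 6]. Even in this simple model there may be no core-stable partition: every partition may be *blocked* by a set of agents who would all rather be together. This can happen with single-peaked preferences [4], and for general anonymous games deciding whether the core is non-empty is NP-complete [3].

Fioravanti, Flammini, Kodric and Varricchio [11] proposed to measure how rare blocking coalitions can be made. They call a partition *ε-fractional core-stable* (ε-FC) if a sampled coalition blocks it with probability less than ε. For anonymous games they consider *λ-bounded* distributions, under which no coalition is more than λ times as likely as another. They reach $\varepsilon=4\lambda\,2^{-c(\lambda)n^{1/3}}$, where $c(\lambda)=1/\sqrt{13(\lambda+1)}$, and $\varepsilon=4\lambda\,2^{-n/4}$ in the single-peaked case.

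The lower bound in [11] for these distributions is of order $2^{-n}$, the probability of a single coalition. It therefore does not tell whether the cube root belongs to the problem or to the algorithm, nor whether single-peakedness helps. That work also asks whether its anonymous guarantee can be combined with *individual rationality* (IR), perhaps with a larger ε.

**Our Contribution.** We answer these questions for every fixed $\lambda\ge1$ as $n\to\infty$. Throughout, let

$$K=\Big(\frac{9n}{2\ln 2}\Big)^{1/3}\approx 1.866\,n^{1/3}.$$

The last column of the table gives the threshold above which an ε-FC partition exists for every game in the class and every λ-bounded distribution.

| Class | Achieved in [11] | Excluded in [11] | Threshold |
|---|---|---|---|
| Anonymous | $4\lambda\,2^{-c(\lambda)n^{1/3}}$, with $c(\lambda)<0.2$ | $\Theta(2^{-n})$ | $(1+o(1))\,\lambda e^{-3/4}\,2^{-K}/\sqrt{\pi n}$ |
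| Anonymous, IR required | left open | $\Theta(2^{-n})$ | $(1+o(1))\,\lambda e^{-3/8}\,2^{-K}/\sqrt{\pi n}$ |
| Single-peaked anonymous | $4\lambda\,2^{-n/4}$, without IR | $\Theta(2^{-n})$ | $(3/4)^{3n/4+O(\sqrt n)}$, with or without IR |

The last rate is about $2^{-0.3113n}$. The lower bounds are Theorems 4.1 and 4.2, and the matching algorithms are Theorems 5.1 and 6.1.

Our hard anonymous games arrange about $n^{2/3}$ sizes just above $n/2$ in a Condorcet cycle. A partition has room for only one coalition of such a size, and all but $O(n^{1/3})$ agents prefer the next size on the cycle. When IR is required, a few selective agents allow the cycle to extend below $n/2$.

Most of the work goes into proving that these games are extremal, including the leading constant. We give a polynomial list of partitions with at most two non-singleton coalitions each. If all of them are blocked too often, we find a cycle of sizes along which some agent improves at every step, which is impossible.

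## 2 Related Work

**Relaxations of the core.** The closest work is [11], and we know of no later improvement of its bounds for anonymous games. We reuse two of its ideas: restricting attention to likely sizes, and protecting a few agents whose presence prevents a coalition from blocking. The notion is related to PAC stabilizability [16], which was studied under bounded distributions in [12]. Other relaxations limit the size or the gain of a blocking coalition [10, 8]. For matchings, the analogous goal is to have few blocking pairs [1, 13].

**Supermajority voting.** The relation between a supermajority quota and the length of a voting cycle is classical, as are the cyclic profiles showing that it is tight; see Greenberg [14] and Nakamura [15]. We use both, with sizes as alternatives and a different quota for each size. The additional difficulty is that a partition gives a size to only some agents, and may offer two sizes at once if they fit. Offering several alternatives is the subject of Condorcet winning sets [9, 7], although we need no result from that literature. For single-peaked preferences, [11] selects a median peak, following the idea of Black [5]. We use that step as a subroutine.

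## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. We always assume that $n$ is sufficiently large. Asymptotic notation may depend on the constants λ and $z$ introduced below, but never on the game.

### 3.1 Anonymous Hedonic Games

An anonymous HG has agents $N=[n]$ with valuations $v_i:[n]\to\mathbb R$. For a partition Π of $N$, let $v_i(\Pi)$ be the value that $i$ assigns to the size of her coalition. A non-empty set $C$ *blocks* Π if $v_i(|C|)>v_i(\Pi)$ for all $i\in C$. The partition is IR if $v_i(\Pi)\ge v_i(1)$ for all $i$.

The game is *single-peaked* if there is a linear order ⊴ on the sizes, called the *axis*, along which each $v_i$ first weakly increases and then weakly decreases.

Let

$$R_t=\{i: v_i(t)\le v_i(1)\},\qquad \bar v_i(t)=\max\{v_i(t),v_i(1)\}.$$

The agents in $R_t$ *reject* $t$, and the others *accept* it. In a partition Π, agent $i$ is *$t$-content* if $v_i(\Pi)\ge v_i(t)$. She is *served at $s$* if $v_i(\Pi)\ge\bar v_i(s)$. In an IR partition, an agent is served at $s$ whenever she rejects $s$ or belongs to a coalition of size $s$.

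### 3.2 ε-fractional core stability

A distribution $\mathcal D$ on $2^N$ is *λ-bounded* if $\mathcal D(C)\le\lambda \mathcal D(C')$ for all $C,C'$. Let $\beta_{\mathcal D}(\Pi)$ be the probability that $C\sim\mathcal D$ blocks Π, and write $\beta(\Pi)$ when $\mathcal D$ is uniform. The partition is ε-FC if $\beta_{\mathcal D}(\Pi)<\varepsilon$. Define

$$\varepsilon_\lambda(n)=\max_{v,\,\mathcal D}\ \min_\Pi\ \beta_{\mathcal D}(\Pi),$$

where the maximum ranges over anonymous games with $n$ agents and λ-bounded distributions. Define $\varepsilon^{\rm IR}_\lambda(n)$ in the same way, with the minimum restricted to IR partitions.

A λ-bounded distribution gives each set probability at most $\lambda2^{-n}$. Thus $\beta_{\mathcal D}\le\lambda\beta$, and upper bounds need to be proved only for β.

### 3.3 Counting blocking coalitions

Let $k_t=k_t(\Pi)$ be the number of $t$-content agents. A set of size $t$ blocks exactly when it avoids them, so

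$$\beta(\Pi)=\sum_{t=1}^n p(t,k_t),\qquad\text{where } p(t,k)=2^{-n}\binom{n-k}{t}. \tag{1}$$

We will use the elementary bounds

$$p(t,k)\le 2^{-k},\qquad p(t,k+1)\le(1-t/n)\,p(t,k). \tag{2}$$

For a real constant $z$, put

$$\eta_z=\sqrt{\tfrac{2}{\pi n}}\;2^{-K-z},\qquad \kappa(t)=\big|\{k\in[n]:p(t,k)\ge\eta_z\}\big|,\qquad \Phi(z)=\sum_{t>n/2}\kappa(t).$$

When positive, $\kappa(t)$ is the largest number of content agents for which size $t$ still contributes at least $\eta_z$ to (1). Two values of $z$ will be critical:

$$z_0=\frac12+\frac{3}{4\ln2},\quad \eta_{z_0}=\frac{e^{-3/4}2^{-K}}{\sqrt{\pi n}},\qquad\qquad z_1=\frac12+\frac{3}{8\ln2},\quad \eta_{z_1}=\frac{e^{-3/8}2^{-K}}{\sqrt{\pi n}}.$$

Finally, let $\ell=\lceil3\log_2n\rceil$, fix an integer $Q$ with $|Q-K-\ell|\le1$, and let $W=\{t:p(t,0)>2^{-Q}\}$. These do not depend on $z$, and they satisfy

$$\eta_z2^{-\ell}\le2^{-Q},\qquad n2^{-Q}=o(\eta_z). \tag{3}$$

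The following estimates are proved in Appendix A.

**Lemma 3.1.** *For every fixed $z$:*

*(a) We have*
$$\Phi(z)=n+\tfrac{\ln 2}{3}(z-z_0)K^2+O(\sqrt n),\qquad \Phi(z)+\tfrac{K^2}{8}=n+\tfrac{\ln 2}{3}(z-z_1)K^2+O(\sqrt n).$$

*(b) If $|t-n/2|\le2K$, then $\kappa(t)=K+O(1)$.*

*(c) Every $t\in W$ satisfies $|t-n/2|=O(n^{2/3})$. Only $O(n^{1/3}\log n)$ sizes $t\in W$ have $\kappa(t)<3\ell$.*

### 3.4 Combinatorial tools

We use three standard facts [2].

* **Chernoff bounds.** A binomial variable with mean μ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. It is at least $2\mu$ with probability at most $e^{-\mu/3}$.
* **Hitting sets.** Given at most $n$ subsets of an $M$-element set, each of size at least $m>0$, some set of at most $(M/m)\ln n+1$ elements meets all of them.
* **Turán's theorem.** A graph with $M$ vertices and at most $M$ edges has an independent set of size at least $M/3$.

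## 4 Impossibility results

**Anonymous Hedonic Games.** One construction, with two choices of its smallest size, gives both lower bounds.

**Theorem 4.1.** *For every fixed $\lambda\ge1$,*
$$\varepsilon_\lambda(n)\ge(1-o(1))\,\lambda\eta_{z_0}\qquad\text{and}\qquad \varepsilon^{\rm IR}_\lambda(n)\ge(1-o(1))\,\lambda\eta_{z_1}.$$

*Proof.* For the first bound, fix $z>z_0$ and let $u=\lfloor n/2\rfloor+1$. For the second, fix $z>z_1$ and let $u=\lfloor n/2-K/4\rfloor$. It suffices to prove a lower bound of $(1-o(1))\lambda\eta_z$, since $z$ can be arbitrarily close to its critical value.

*The distribution.* Call a size $t$ *typical* if $|t-n/2|\le n^{3/5}$. Give weight 1 to each set of typical size and weight λ to every other set. The total weight is $(1+o(1))2^n$, and normalizing gives a λ-bounded distribution $\mathcal D$.

Put $\hat\kappa(t)=\kappa(t)-\lceil\log_{3/2}\lambda\rceil$ for typical $t$, and $\hat\kappa(t)=\kappa(t)$ otherwise. Typical sizes exceed $n/3$, so (2) gives

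$$\hat\kappa(t)\ge1\ \text{ and }\ k_t(\Pi)\le\hat\kappa(t)\quad\Longrightarrow\quad\beta_{\mathcal D}(\Pi)\ge(1-o(1))\lambda\eta_z. \tag{4}$$

*The game.* List the sizes $t\ge u$ with $\hat\kappa(t)\ge1$ as $t_1<\dots<t_m$, and read indices modulo $m$. By Lemma 3.1(b), $t_1=u$. For listed $t$, define

$$r(t)=(n+1-u-t)^+,\qquad g(t)=\hat\kappa(t)-r(t).$$

For the first choice of $u$, the function $r$ vanishes, and $\sum_jg(t_j)\ge\Phi(z)-O(n^{3/5})$.

For the second choice, $r(u)=K/2+O(1)$, and $r$ vanishes above $n/2+K/4+O(1)$. Hence $g\ge0$ by Lemma 3.1(b). The sizes from $u$ to $n/2$ add $K^2/4+O(K)$ to the sum of the $\kappa(t)$, while the $r(t)$ sum to $K^2/8+O(K)$. Thus $\sum_jg(t_j)\ge\Phi(z)+K^2/8-O(n^{3/5})$.

In both cases, Lemma 3.1(a) yields $\sum_jg(t_j)\ge n$.

Call the agents $1,\dots,r(u)$ *selective*. Among listed sizes, a selective agent strictly prefers larger ones. Selective agent $i$ ranks size 1 strictly above the listed sizes with $r(t)\ge i$ and strictly below the other listed sizes. This is consistent because $r$ is non-increasing. She ranks all remaining sizes at the bottom.

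Divide the other agents into possibly empty groups $G_1,\dots,G_m$ with $|G_j|\le g(t_j)$. An agent $i\in G_j$ has

$$v_i(t_j)<v_i(t_{j+1})<\dots<v_i(t_{j-1}),$$

and she ranks every unlisted size strictly below these.

*Blocking.* At most one coalition has a listed size. For the first choice of $u$, this holds in every partition, since listed sizes exceed $n/2$. For the second choice, suppose that an IR partition has two coalitions of listed sizes $s\le s'$. Agents $1,\dots,r(s')$ belong to neither, so

$$n\ge s+s'+r(s')\ge u+s'+(n+1-u-s')=n+1,$$

a contradiction.

If there is a coalition of listed size, write its size as $t_{j-1}$. Otherwise take $j=1$. A non-selective agent can be $t_j$-content only if she belongs to $G_j$. A selective agent $i>r(t_j)$ exists only if $t_j\ne t_1$, and she strictly prefers $t_j$ to $t_{j-1}$ and to every unlisted size. Therefore

$$k_{t_j}\le g(t_j)+r(t_j)=\hat\kappa(t_j),$$

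and (4) applies. ∎

**Single-peaked anonymous Hedonic Games.** Cyclic profiles are no longer available, but it is still possible to leave almost half of the agents without a useful coalition.

**Theorem 4.2.** *There is an anonymous HG, single-peaked in the natural order of sizes, in which every partition satisfies $\beta(\Pi)\ge(3/4)^{3n/4}e^{-O(\sqrt n)}$.*

*Proof.* Let $m=\lceil\sqrt n\rceil$ and $J=\{\lfloor n/2\rfloor+1,\dots,\lfloor n/2\rfloor+m\}$. Assign peaks $\tau_i\in J$ so that each size is the peak of at most $m$ agents. Put $v_i(t)=-|t-\tau_i|$ for $t\in J$, and $v_i(t)=-m-|t-\tau_i|$ otherwise. These valuations are single-peaked, and every agent strictly prefers all sizes in $J$ to all other sizes.

At most one coalition has its size in $J$. If none does, then $k_t=0$ for all $t\in J$. Otherwise, let $s\in J$ be that size, and let $m'\le m$ members of the coalition have peak $s$. At least half of its other members have their peaks on the same side of $s$. They strictly prefer the adjacent size $t\in J$ on that side, and so does everyone outside the coalition. Hence $k_t\le(s+m')/2\le n/4+m$.

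In both cases, for some $t\in J$ there are at least

$$\binom{\lceil3n/4\rceil-m}{t}=(27/4)^{n/4}e^{-O(\sqrt n)}$$

blocking coalitions, by Stirling's formula. Dividing by $2^n$ completes the proof. ∎

The uniform distribution is λ-bounded, so this lower bound applies to every λ.

## 5 Anonymous Hedonic Games

We now show that the games of Theorem 4.1 are asymptotically extremal.

**Theorem 5.1.** *Given an anonymous HG, one can compute in deterministic polynomial time a partition with $\beta\le(1+o(1))\eta_{z_0}$, and an IR partition with $\beta\le(1+o(1))\eta_{z_1}$. Consequently, for every fixed $\lambda\ge1$,*

$$\varepsilon_\lambda(n)=(1+o(1))\frac{\lambda e^{-3/4}}{\sqrt{\pi n}}\,2^{-K},\qquad \varepsilon^{\rm IR}_\lambda(n)=(1+o(1))\frac{\lambda e^{-3/8}}{\sqrt{\pi n}}\,2^{-K}.$$

We describe the algorithm for IR partitions. The other bound will follow by running it on a modified game. Section 5.1 defines the candidate partitions, Section 5.2 extracts a cycle of sizes from their failure, and Section 5.3 shows that this cycle cannot exist.

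### 5.1 Computing an ε-fractional core-stable partition

Let $T=\{t\in W:|R_t|<Q\}$. In an IR partition, each size outside $T$ contributes at most $2^{-Q}$ to (1). It is therefore enough to control

$$\beta_T(\Pi)=\sum_{t\in T}p(t,k_t).$$

For $s,t\in T$, let

$$X(s,t)=\{i:v_i(t)\le\bar v_i(s)\}.$$

This set contains $R_t$, and each of its members is $t$-content when served at $s$.

Call $t\in T$ a *successor* of $s$ if $|X(s,t)|\le20Q$, and let $\Gamma(s)$ be the set of successors of $s$. A size $s\in T$ is *poor* if $|\Gamma(s)|\le n/(100Q)$, and *rich* otherwise. Two sizes $s,s'\in T$, possibly equal, are *compatible* if

$$s+s'+|R_s\cap R_{s'}|\le n.$$

**Lemma 5.2.** *One can find in polynomial time disjoint sets $Y_1,Y_2\subseteq N$, each of size at most $n/5$, such that $|Y_j\cap X(s,t)|\ge Q$ for $j=1,2$ whenever $s\in T$ and $t\in T\setminus\Gamma(s)$.*

*Proof.* Independently assign each agent to $Y_1$, to $Y_2$, or to neither, with probabilities $1/10$, $1/10$ and $8/10$. By the Chernoff bounds, the expected number of violated requirements is at most $2e^{-n/30}+2n^2e^{-Q/4}<1$. After some assignments have been fixed, this expectation is a sum of binomial tail probabilities, which can be computed exactly in polynomial time. Fix the assignments one at a time without increasing it. ∎

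**Algorithm 1.** Construct the following IR *candidates* and return one minimizing $\beta_T$. Agents not placed in a specified coalition remain singletons.

1. The partition into singletons.
2. For each poor $s$, a partition $\Pi_s$ with one coalition of $s$ agents accepting $s$, which contains
$$\Big(Y_1\cup\bigcup_{t\in\Gamma(s)}X(s,t)\Big)\setminus R_s.$$
3. For each compatible pair $s,s'$, a partition $\Pi_{s,s'}$ with two coalitions. The first consists of $s$ agents accepting $s$ and contains $(Y_1\cup R_{s'})\setminus R_s$. The second consists of $s'$ agents accepting $s'$ and contains $(Y_2\cup R_s)\setminus R_{s'}$.

These partitions exist. By Lemma 3.1(c), all sizes in $T$ lie between $2n/5$ and $n-Q$. In step 2, the prescribed set has at most $n/5+20Q\cdot n/(100Q)=2n/5$ members. In step 3, the prescribed sets are disjoint and have at most $n/5+Q$ members each. Every other agent outside $R_s\cap R_{s'}$ accepts both sizes, and compatibility ensures that there are enough of them.

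### 5.2 Properties of the successor graph

Fix a constant $z$. Throughout this subsection, suppose that

$$\text{every candidate has }\ \beta_T>\eta_z+n2^{-Q}. \tag{5}$$

In particular, $T\neq\emptyset$. The *successor graph* has vertex set $T$ and an arc $(s,t)$ for each $t\in\Gamma(s)$. Call a successor $t$ of $s$ *strong* if $p(t,|X(s,t)|)>2^{-Q}$.

**Lemma 5.3.** *Compatible sizes have a common successor, and every poor size has a strong successor. If $t$ is a strong successor of a poor size $s$, then:*

*(i) $|X(s,t)|<Q$;*

*(ii) $|X(s,t)|\le\kappa(t)+\ell$ if $t>n/2$;*

*(iii) $|X(s,t)|\le\kappa(t)$ if $s$ has no other strong successor.*

*Proof.* In $\Pi_{s,s'}$, all of $Y_1$ is served at $s$ and all of $Y_2$ is served at $s'$. Thus $k_t\ge Q$ for every $t\in T$ outside $\Gamma(s)\cap\Gamma(s')$. By (2) and (5), this intersection is non-empty.

In $\Pi_s$, we have $k_t\ge Q$ for $t\in T\setminus\Gamma(s)$ and $k_t\ge|X(s,t)|$ for $t\in\Gamma(s)$. So only strong successors can contribute more than $2^{-Q}$. By (5), the values $p(t,|X(s,t)|)$ of the strong successors sum to more than $\eta_z$. This proves that one exists, and it proves (iii).

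Part (i) follows from (2). For $t>n/2$, (2) and (3) give $p(t,\kappa(t)+1+\ell)<\eta_z2^{-\ell}\le2^{-Q}$, which proves (ii). ∎

Call $t\in T$ *small* if $t\le n/2-Q$, *large* if $t>n/2+Q$, and *middle* otherwise. Among the poor sizes that are not small, call a size *single* if it has exactly one strong successor and *multiple* otherwise. Let $d$ be the number of multiple sizes.

Each multiple size may cost an extra $\ell$ in Lemma 5.3(ii). We recover this loss by choosing successors so that many sizes go unused.

**Lemma 5.4.** *One can choose a strong successor $f(s)$ for each poor, non-small $s$, and a set $I$ of large sizes disjoint from the image of $f$, such that*
$$\sum_{t\in I}\kappa(t)\ge\ell d-O(n^{1/3}\log^2n).$$

*Proof.* For single sizes, $f$ is forced. Let $U$ be the set of non-small sizes that are not images of single sizes. Single and multiple sizes are themselves non-small, so $|U|\ge d$.

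For each multiple size, fix two of its strong successors, and join them by an edge if both lie in $U$. This graph on $U$ has at most $d\le|U|$ edges, so it has an independent set $I'$ with $|I'|\ge d/3$. Each fixed pair has a member outside $I'$, which we take as the value of $f$.

Let $I$ consist of the large sizes in $I'$. There are at most $2Q$ middle sizes. By Lemma 3.1(c), at least $d/3-O(n^{1/3}\log n)$ members of $I$ therefore have $\kappa(t)\ge3\ell$. ∎

Fix such $f$ and $I$. Given a *pivot* $u\in T$, call $s\in T$ *good* if it is large, or if $s\ge u$ and $s$ is incompatible with $u$. In the latter case $2s\ge s+u>n-Q$, so good sizes are never small. An arc is *cheap* if it has the form $(s,f(s))$ with $s$ poor and good. All other arcs are *costly*.

The next lemma is the main step. Its pivot plays the role of the smallest listed size in Theorem 4.1.

**Lemma 5.5.** *For some pivot, the successor graph has a simple directed cycle with $O(n^{1/6}\log^2n)$ costly arcs.*

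*Proof.* We first route every size to a set Ω of about $n^{1/3}$ sizes, and then to a set $H$ of about $n^{1/6}$ sizes.

*First reduction.* We have $|T|=O(n^{2/3})$, and each rich size has more than $n/(100Q)=\Theta(n^{2/3})$ successors. So some set $H_0\subseteq T$ of size $O(\log n)$ meets $\Gamma(s)$ for every rich $s$.

There is also a set $H_1\subseteq T$ of size $O(n^{1/3}\log n)$ that meets $\Gamma(s)$ for every small $s$. If all small sizes have more than $n^{1/3}$ successors, this follows from the hitting set bound. Otherwise, take $H_1=\Gamma(s_0)$ for a small $s_0$ with at most $n^{1/3}$ successors. This works by Lemma 5.3, because any two small sizes are compatible.

Let Ω consist of $H_0$, $H_1$ and the middle sizes. Then $|\Omega|=O(n^{1/3}\log n)$.

Starting from $t\in T$, follow $f$ while the current size is large and poor. These arcs are cheap for every pivot, so if the walk never stops, we are done. Otherwise it stops at a middle, small or rich size, and at most one more arc leads into Ω. Call the endpoint $\nu(t)\in\Omega$. For every pivot, this walk from $t$ to $\nu(t)$ has at most one costly arc.

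*Second reduction.* Put $\Gamma'(s)=\{\nu(t):t\in\Gamma(s)\}\subseteq\Omega$. Each member of $\Gamma'(s)$ can be reached from $s$ by a non-empty walk with at most two costly arcs. Some set $H_2\subseteq\Omega$ of size $O(n^{1/6}\log^2n)$ meets every $\Gamma'(s)$ that has more than $n^{1/6}$ elements.

Let the pivot $u$ be the smallest size in $T$ with $|\Gamma'(u)|\le n^{1/6}$, and put

$$H=H_0\cup H_2\cup\Gamma'(u).$$

If there is no such size, choose $u$ arbitrarily and put $H=H_2$.

We claim that every $s$ that is rich or not good has a non-empty walk to $H$ with at most two costly arcs. If $u$ was chosen arbitrarily, this holds because $H_2$ meets every $\Gamma'(s)$. Otherwise, one of the following applies.

* The size $s$ is rich. Then it has a successor in $H_0$.
* We have $s<u$. Then $\Gamma'(s)$ meets $H_2$, by the choice of $u$.
* The size $s$ is compatible with $u$. Then they have a common successor, so $\Gamma'(s)$ meets $\Gamma'(u)$.

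We may assume that no cycle consists only of cheap arcs. Following cheap arcs from any size then ends at a size covered by the claim. Thus every size has a non-empty walk to $H$ with at most two costly arcs. Concatenate these walks until an endpoint in $H$ repeats. This gives a closed walk with at most $2|H|$ costly arcs, and any simple cycle contained in it proves the lemma. ∎

### 5.3 Proof of the main theorem

*Proof of Theorem 5.1.* Fix $z$ and suppose that (5) holds. Let $u$ and $Z$ be the pivot and the cycle from Lemma 5.5.

No agent can strictly improve along every arc of $Z$. Hence the sets $X(s,t)$, for $(s,t)\in Z$, cover $N$. Since $|R_u|<Q$,

$$n-Q\le\sum_{(s,t)\in Z}|X(s,t)\setminus R_u|. \tag{6}$$

Every term is at most $20Q$. The arcs that are costly, or are followed by a costly arc, therefore contribute $O(\sqrt n\log^2n)$ in total. Each remaining arc has the form $(s,t)$ with $t=f(s)\notin I$ and $t$ good. These arcs have distinct heads and distinct tails. We divide them according to their heads.

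*Large heads.* By Lemma 5.3(ii)–(iii), Lemma 5.4 and Lemma 3.1(b), these arcs contribute at most

$$\sum_{t>n/2+Q}\kappa(t)-\sum_{t\in I}\kappa(t)+\ell d\ \le\ \Phi(z)-Q^2+O(n^{1/3}\log^2n). \tag{7}$$

*Middle heads.* A good middle size $t$ satisfies $t\ge u$ and $|R_t\cap R_u|>n-u-t$. The set $X(s,t)$ contains $R_t$ and has fewer than $Q$ members. Thus

$$|X(s,t)\setminus R_u|\le\big(Q-(n-u-t)^+\big)^+.$$

Put $w=n/2-u$. Pair each of the $Q$ integers $n/2+y$, where $0<y\le Q$, with $n/2-y$.

If $y>w$, the lower member of the pair is below $u$, so the pair contributes at most $Q$. If $y\le w$, it contributes at most

$$(Q-w-y)^++(Q-w+y)^+\le Q+(Q-2w)^+.$$

The second situation requires $w>0$, and it occurs for at most $w+1$ pairs. We have $w(Q-2w)\le Q^2/8$, and the possible unpaired size $n/2$ contributes at most $Q$. So the middle heads contribute at most

$$Q^2+Q^2/8+2Q. \tag{8}$$

Combining (6)–(8) with $Q=K+O(\log n)$ gives

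$$n\le\Phi(z)+K^2/8+O(\sqrt n\log^2n).$$

For every fixed $z<z_1$, this contradicts Lemma 3.1(a), as $K^2=\Theta(n^{2/3})$. Thus (5) fails, and Algorithm 1 returns an IR partition with

$$\beta\le\eta_z+2n2^{-Q}=(1+o(1))\eta_z.$$

The algorithm does not depend on $z$, so letting $z$ approach $z_1$ proves the IR bound.

For the other bound, first lower each $v_i(1)$ strictly below all other values of $v_i$, and then run Algorithm 1. A coalition of size at least two that blocks in the original game also blocks in the modified game. Returning to the original game therefore increases β by at most $n2^{-n}$.

In the modified game, $R_t=\emptyset$ for all $t\in T$. A good middle size now satisfies $2t\ge t+u>n$, so there are at most $Q$ such sizes, and (8) can be replaced by $Q^2$. Assumption (5) then gives $n\le\Phi(z)+O(\sqrt n\log^2n)$, which is false for every fixed $z<z_0$. Letting $z$ approach $z_0$ proves the bound.

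The two asymptotic formulas follow from $\beta_{\mathcal D}\le\lambda\beta$ and Theorem 4.1. ∎

**Learning from samples.** Algorithm 1 also works in the model of [11], where a sampled coalition reveals its members' values. It reads only the values $v_i(t)$ for $t\in W$ and, in the IR version, the singleton values, which we assume to be known. A λ-bounded sample has size $t\in W$ and contains $i$ with probability at least $2^{-Q}/(3\lambda)$. By a union bound, $O(2^Q\log(n/\delta))$ samples reveal all required values with probability $1-\delta$. At either threshold ε of Theorem 5.1, this is $O(n^{5/2}\varepsilon^{-1}\log(n/\delta))$ samples.

## 6 Single-peaked anonymous Hedonic Games

This section matches the exponential rate of Theorem 4.2.

**Theorem 6.1.** *Given a single-peaked anonymous HG and its axis, with $n$ sufficiently large, one can compute in deterministic polynomial time an IR partition with $\beta(\Pi)\le n\,(3/4)^{3n/4}$. Consequently, for every fixed λ, the worst-case threshold for this class is $(3/4)^{3n/4+O(\sqrt n)}$, with or without IR.*

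We first identify the sizes that cannot produce too many blocking coalitions. We then serve a suitable set of agents at one size, and apply a median rule to the others.

### 6.1 Safe sizes

Let $h=\lfloor n/3\rfloor$ and $q=\lfloor(n+2)/4\rfloor$, so that $\lfloor n/2\rfloor\le2q\le\lfloor n/2\rfloor+1$. Write $b_t=n-k_t$. A size $t$ is *safe* in a partition if at least one of the following holds:

* **(S1)** $b_t<t$ or $k_t\ge h-1$;
* **(S2)** $t>n/2$ and $k_t\ge q$;
* **(S3)** $t\le n/2$ and $b_t\le t+q-1$.

**Lemma 6.2.** *If every size is safe, then $\beta(\Pi)\le n(3/4)^{3n/4}$.*

*Proof.* By (1), it suffices to show that $\binom{b_t}{t}\le(27/4)^{n/4}$ for safe $t$. Under (S1), the coefficient is at most $2^{n-h+1}$, which is enough because $2^{2/3}<(27/4)^{1/4}$.

For $b\ge t$, the binomial theorem gives $\binom bt\le3^b/2^t$. Under (S2), this is at most $3^{(3n+1)/4}/2^{(n+1)/2}\le(27/4)^{n/4}$. Under (S3), it is at most $(3/2)^{n/2}\,3^{n/4}=(27/4)^{n/4}$. ∎

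The functions $\bar v_i$ are single-peaked, and they remain so on any subset of the axis. Fix such a subset and a size $s$ in it, and take peaks within the subset. A *split at $s$* divides a set of agents into two *sides*: $N^-$, whose peaks are weakly to the left of $s$, and $N^+$, whose peaks are weakly to its right. An agent of $N^-$ who is served at $s$ is $t$-content for every $t\unrhd s$ in the subset. The symmetric statement holds for $N^+$.

**Lemma 6.3.** *Every set $Z\subseteq N$ has an IR partition, computable in polynomial time, with the following property. If at least $t$ agents of $Z$ accept $t$, then at least $\lfloor|Z|/4\rfloor$ agents of $Z$ are $t$-content.*

*Proof.* Restrict the axis to the sizes $t$ accepted by at least $t$ agents of $Z$. If there are none, use singletons. Otherwise, let $s$ be a median peak of $Z$ on this axis, and split $Z$ at $s$ into sides with at least $\lfloor|Z|/2\rfloor$ agents each.

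Let $a\ge s$ agents of $Z$ accept $s$. Since $a\bmod s<a/2$, we can set aside $a\bmod s$ of them while taking at most half, rounded up, of those on either side. Divide the other accepting agents into coalitions of size $s$, and leave everyone else alone. Every agent not set aside is served at $s$. So each side has at least $\lfloor|Z|/4\rfloor$ served agents. ∎

### 6.2 Computing an ε-fractional core-stable partition

In this section, let

$$T=\{t:\ |R_t|<h\ \text{ and }\ n-|R_t|\ge t\}.$$

Every size outside $T$ satisfies (S1) in every IR partition. We may therefore assume that $T\ne\emptyset$.

Restrict the axis to $T$, and number the agents so that their peaks satisfy $\tau_1\unlhd\dots\unlhd\tau_n$. Call $s\in T$ *central* if $\tau_h\unlhd s\unlhd\tau_{n-h+1}$. Every central size has a split $N=N^-\cup N^+$ with at least $h$ agents on each side, and we use only such splits.

An *anchor* for a central size $s$ and its split is a set $S$ with three properties: it has at most $2h$ agents, it has at least $q$ agents on each side, and exactly $s$ of its agents accept $s$. Given an anchor, put these $s$ agents together, leave its other members alone, and apply Lemma 6.3 to $N\setminus S$. The resulting partition $\Pi_S$ is IR and serves all of $S$ at $s$.

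**Lemma 6.4.** *In $\Pi_S$, every $t\in T$ with $t>n/2$ is safe. A size $t\in T$ with $t\le n/2$ is safe whenever at most $q$ members of $S$ are not $t$-content.*

*Proof.* For each $t\in T$, one whole side of $S$ is $t$-content. This proves the first statement by (S2).

Let $t\le n/2$. If at least $t$ agents outside $S$ accept $t$, then

$$k_t\ge q+\Big\lfloor\frac{n-2h}{4}\Big\rfloor\ge\frac{n-1}{4}+\frac{n-2h-3}{4}\ge h-1,$$

so (S1) holds. Otherwise, at most $t-1$ agents outside $S$ are not $t$-content. The hypothesis then gives $b_t\le t-1+q$, which is (S3). ∎

*Proof of Theorem 6.1.* By Lemma 6.2, it suffices to construct an IR partition in which all sizes in $T$ are safe. For a central size $s$, write $a=n-|R_s|$.

**Case 1: some central $s$ has $a\bmod s\le n-2h$.** Mark $h$ agents on each side, including all agents of $R_s$. This is possible because $|R_s|<h$. Leave $R_s$ and $a\bmod s$ unmarked agents alone, and divide the rest into coalitions of size $s$. All marked agents are served at $s$, so (S1) holds throughout $T$.

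Suppose from now on that Case 1 does not apply. Every central $s$ then has $a\bmod s>n-2h\ge n/3$. This forces $a<2s$, since otherwise $a>3(a\bmod s)>n$. Thus $a\bmod s=a-s<a/2$. Writing $\sigma=s+|R_s|=n-(a-s)$, we obtain

$$s>n/3\ge q,\qquad n/2<\sigma<2h,\qquad 2q\le\sigma. \tag{9}$$

In particular, any set with exactly $s$ agents accepting $s$ has at most $\sigma<2h$ members.

**Case 2: some central $s$ is at most $n/2$.** Start with a set $S$ of $q$ agents from each side, using as many agents of $R_s$ as possible. By (9), the number of its agents who accept $s$ is

$$(q-|R_s\cap N^-|)^++(q-|R_s\cap N^+|)^+\le\max\{q,\,2q-|R_s|\}\le s.$$

While this number is below $s$, replace a rejecting member of $S$ by an accepting non-member from the same side, if possible.

If the number reaches $s$, then $S$ is an anchor with exactly $q$ agents on each side. For each $t\in T$, one of its sides is $t$-content, so all sizes are safe by Lemma 6.4.

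Otherwise the process stops with fewer than $s\le2q$ accepting agents. Then $S$ still has a rejecting member, say in $N^-$, and it must contain every accepting agent of $N^-$. Since $a\ge s$, we can add accepting agents of $N^+$ until $S$ is an anchor.

In $\Pi_S$, all of $N^-$ is served at $s$, so every $t\unrhd s$ satisfies (S1). For $t\lhd s$, the only members of $S$ who may fail to be $t$-content are the $q$ agents of $S\cap N^-$. Lemma 6.4 applies.

**Case 3: all central sizes exceed $n/2$.** Every size $t\in T$ with $t\le n/2$ now lies strictly to the left of $\tau_h$ or strictly to the right of $\tau_{n-h+1}$. For $i\in\{h+1,\dots,n-h\}$, let $\alpha_i^-$ and $\alpha_i^+$ be the largest values of $\bar v_i$ on these two groups of sizes, with $\max\emptyset=-\infty$. After reversing the axis and the numbering if necessary, the set

$$M=\{i\in\{h+1,\dots,n-h\}:\alpha_i^-\ge\alpha_i^+\}$$

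has at least $(n-2h)/2\ge n/6$ members.

Take $s=\tau_h$, with $N^-=[h]$ and $N^+=N\setminus[h]$. For $i\in M$, single-peakedness gives $\bar v_i(s)\ge\alpha_i^-\ge\alpha_i^+$. Hence an agent of $M$ who is served at $s$ is $t$-content for every $t\in T$ with $t\le n/2$.

By (9), $|R_s|=\sigma-s<n/6\le q$. Choose $q$ agents $S^-\subseteq N^-$ including $R_s\cap N^-$. Next, choose a set $P\subseteq N^+\setminus M$ of size $\min\{q,|N^+\setminus M|\}$ that includes all rejecting agents of $N^+\setminus M$. Since

$$\sigma-2q\le(2h-1)-\frac{n-1}{2}\le\frac n6,$$

we have $|P\cup M|\ge\min\{q+n/6,\,n-h\}\ge\sigma-q\ge q$. We can therefore choose $\sigma-q$ agents $S^+\subseteq P\cup M$ including $R_s\cap N^+$.

The set $S=S^-\cup S^+$ has σ members and contains $R_s$, so it is an anchor. Let $t\in T$ with $t\le n/2$. The members of $S$ who are not $t$-content in $\Pi_S$ all lie in $S^-$ if $t\lhd s$, and all lie in $P$ if $t\rhd s$. Both sets have at most $q$ members, so Lemma 6.4 shows that every size is safe.

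Each step takes polynomial time. The statement about the threshold follows from $\beta_{\mathcal D}\le\lambda\beta$ and Theorem 4.2. ∎

## 7 Conclusions and Future Work

For fixed λ, the cube root in the anonymous guarantee of [11] is optimal. The best coefficient in the exponent is $(9/(2\ln2))^{1/3}$, independently of λ. Individual rationality raises the worst-case threshold by a factor tending to $e^{3/8}\approx1.455$. Single-peakedness makes the exponent linear, and its best coefficient is $\frac34\log_2\frac43$.

**Limitations.** The results are asymptotic, and we have not optimized how large $n$ must be. The factor $e^{3/8}$ compares two worst cases; it does not bound the cost of IR in an individual game. Our single-peaked bounds differ by a factor $e^{O(\sqrt n)}$.

**Future directions.** It remains to determine the second-order term in the single-peaked case, and whether IR affects it. It would also be interesting to follow the anonymous threshold when λ grows with $n$, especially once sizes far from $n/2$ become likely and three or more useful coalitions fit in a partition.

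## References

[1] D. J. Abraham, P. Biró and D. F. Manlove. "Almost stable" matchings in the roommates problem. *WAOA*, 2005.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[3] C. Ballester. NP-completeness in hedonic games. *Games and Economic Behavior* 49, 2004.

[4] S. Banerjee, H. Konishi and T. Sönmez. Core in a simple coalition formation game. *Social Choice and Welfare* 18, 2001.

[5] D. Black. On the rationale of group decision-making. *Journal of Political Economy* 56, 1948.

[6] A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior* 38, 2002.

[7] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates are often enough to win a voter majority. *STOC*, 2025.

[8] T. Demeulemeester and J. Peters. Quantifying core stability relaxations in hedonic games. arXiv:2412.01666, 2024.

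[9] E. Elkind, J. Lang and A. Saffidine. Condorcet winning sets. *Social Choice and Welfare* 44, 2015.

[10] A. Fanelli, G. Monaco and L. Moscardelli. Relaxed core stability in fractional hedonic games. *IJCAI*, 2021.

[11] S. Fioravanti, M. Flammini, B. Kodric and G. Varricchio. ε-fractional core stability in Hedonic Games. *NeurIPS*, 2023. arXiv:2311.11101.

[12] S. Fioravanti, M. Flammini, B. Kodric and G. Varricchio. PAC learning and stabilizing Hedonic Games: towards a unifying approach. *AAAI*, 2023. arXiv:2301.13756.

[13] F. Glitzner and D. Manlove. A minimax perspective on almost-stable matchings. arXiv:2601.14195, 2026.

[14] J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica* 47, 1979.

[15] K. Nakamura. The vetoers in a simple game with ordinal preferences. *International Journal of Game Theory* 8, 1979.

[16] J. Sliwinski and Y. Zick. Learning hedonic games. *IJCAI*, 2017.

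## Appendix A. Preliminaries – missing proofs

*Proof of Lemma 3.1.* Write $t=n/2+x$ and $\gamma=\sqrt{n\ln2/2}$. Hoeffding's inequality gives $p(t,k)\le p(t,0)\le e^{-2x^2/n}$, which proves the first statement of (c). Together with (2), it also shows that $p(t,k)\ge\eta_z$ is possible only when $|x|=O(n^{2/3})$ and $k=O(n^{1/3})$.

In this range, put $m=n-k$ and $\xi=x+k/2$, so that $t=m/2+\xi$. Stirling's formula gives

$$\binom{m}{m/2+\xi}=2^m\sqrt{\frac{2}{\pi m}}\,\exp\Big(-\frac{2\xi^2}{m}+O\Big(\frac{\xi^4}{m^3}+\frac{\xi^2}{m^2}+\frac1m\Big)\Big).$$

Replacing $m$ by $n$ in the square root and in $2\xi^2/m$ changes the logarithm by $O(n^{-1/3})$. Hence, uniformly in this range,

$$\log_2\frac{p(t,k)}{\eta_z}=K+z-k-\frac{(x+k/2)^2}{\gamma^2}+O(n^{-1/3}). \tag{10}$$

If $|x|\le2K$, the quadratic term is $o(1)$. This proves (b).

Suppose that $t\in W$ and $\kappa(t)<3\ell$. Applying (10) with $k=0$ and with $k=3\ell$ gives $x^2/\gamma^2=K+O(\log n)$. So $|x|$ lies in an interval of length $O(\gamma K^{-1/2}\log n)=O(n^{1/3}\log n)$. This completes (c).

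For (a), let $\Psi(y)$ count the integer pairs $(t,k)$ with $x>0$, $k\ge1$ and $(x+k/2)^2\le\gamma^2(y-k)$. By (10), for some constant $C$,

$$\Psi(K+z-Cn^{-1/3})\le\Phi(z)\le\Psi(K+z+Cn^{-1/3}). \tag{11}$$

Let $y=K+O(1)$. For each $1\le k\le\lfloor y\rfloor$, the number of admissible $t$ is $(\gamma\sqrt{y-k}-k/2)^++O(1)$. Since $\gamma>y$, the positive part matters only for $k=\lfloor y\rfloor$, where dropping it costs $O(K)$.

The midpoint rule gives

$$\sum_{k=1}^{\lfloor y\rfloor}\sqrt{y-k}=\frac23\Big(y-\frac12\Big)^{3/2}+O(1),$$

because the error on a unit interval centered at $j\ge1$ is $O(j^{-3/2})$. Therefore

$$\Psi(y)=\frac23\gamma\Big(y-\frac12\Big)^{3/2}-\frac{K^2}{4}+O(\sqrt n).$$

By the definition of $K$, we have $\frac23\gamma K^{3/2}=n$ and $\frac{3n}{2K}=\frac{\ln2}{3}K^2$. Expanding around $K$ yields

$$\Psi(y)=n+\frac{\ln2}{3}\Big(y-K-\frac12\Big)K^2-\frac{K^2}{4}+O(\sqrt n).$$

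Substituting in (11) proves the first formula of (a). The second follows because $\frac{\ln2}{3}(z_0-z_1)=\frac18$. ∎
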